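# Local Maxima of the Rank Correlation Objective: A Sharp Threshold for Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when a local solution can replace the maximum rank correlation (MRC) estimator. Call a point an $r$-local maximum if no point within distance $r$ has a larger rank correlation. In the generalized regression model, under smoothness and boundedness conditions, all $r$-local maxima are first-order equivalent to the MRC estimator if and only if $nr/\log n\to\infty$. We find the exact order of their spread and, for continuous regressors, the limiting shape of the set they form. We also show that a coordinate search from any starting value returns an estimator equivalent to MRC in polynomial time, even when the number of coefficients $d$ grows with $d^5\log^2n=o(n)$. For each fixed $d$, branch-and-bound needs at least of order $n^{d/2}$ nodes to certify the same accuracy.

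## 1 Introduction

In this paper we ask when a local solution of the MRC problem is statistically as good as the global one. The setting is the generalized regression model of Han (1987),
$$y_i=D\circ F(x_{1i}+z_i^\top\theta_0,\ \epsilon_i),\tag{1.1}$$
where $D$ and $F$ are unknown monotone functions, the coefficient of $x_{1i}$ is normalized to one, and $\theta_0\in\Theta\subset\mathbb R^d$. Write $v_i(\theta)=x_{1i}+z_i^\top\theta$. An MRC estimator $\hat\theta$ is any global maximizer over $\Theta$ of
$$Q_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}1\{y_i>y_j\}\,1\{v_i(\theta)>v_j(\theta)\}.\tag{1.2}$$
Consistency is due to Han (1987) and asymptotic normality to Sherman (1993). Fan, Han, Li and Zhou (2020) allow $d$ to grow.

This theory concerns the global maximizer, which is NP-hard to find when $d$ is part of the input (Zhou and Skiena, 2023). Applications have relied on local searches (Chay and Honoré, 1998; Wang, 2007). Shin and Todorov (2020) show numerically that such searches often stop short of the maximum. They warn that the resulting inference may mislead, and they propose an exact mixed integer programming (MIP) method. The question behind their warning remains: how far from $\hat\theta$ can a local solution be, and when does the difference matter?

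We make three contributions. First, we locate the local maxima. Call $\theta\in\Theta$ an *$r$-local maximum* if it maximizes $Q_n$ over $\{\theta'\in\Theta:|\theta'-\theta|\le r\}$. For fixed $d$ we obtain the following picture.

| Radius $r$ | The $r$-local maxima |
|---|---|
| $r\ll n^{-2}$ | become dense in $\Theta$ |
| $r=n^{-a}$, $1<a<2$ | are consistent, but not all at rate $\sqrt n$ |
| $r=c\log n/n$ | spread over a fixed number of standard errors |
| $r\gg\log n/n$ | all equal $\hat\theta+o_p(n^{-1/2})$ |
| $r\ge C(\log n)^{1/3}n^{-2/3}$ | are all global maximizers |

For $r=n^{-a+o(1)}$ with $2/3<a<2$, their spread has exact order $\{\log n/(n^2r)\}^{1/2}$. With continuous regressors, the rescaled set of local maxima converges to a nonrandom convex body.

Second, we prove that a plain coordinate search on (1.2), started anywhere, returns an estimator equivalent to $\hat\theta$. Its running time is polynomial in $n$ and $d$, and the result allows $d^5\log^2n=o(n)$.

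Third, we show that on the same data branch-and-bound needs at least of order $n^{d/2}$ nodes to reach a MIP gap of $1/n$. For fixed $d$, the coordinate search attains that accuracy with $O(\log n)$ evaluations of $Q_n$.

Several earlier studies are related. Mei, Bai and Montanari (2018) study the landscape of smooth empirical risks. Jin, Liu, Ge and Jordan (2018) use smoothing to escape local optima created by sampling noise. Diakonikolas, Kontonis, Tzamos and Zarifis (2020) show that stationary points of a smoothed classification loss are close to the true halfspace, and our Lemma 1 rests on the same kind of sign argument. Khan, Lan, Tamer and Yao (2024) and Chen, Tamer and Yao (2026) design smooth iterations for monotone index models that converge from any starting value. To our knowledge, no earlier result locates the local maxima of (1.2) itself or justifies the local searches that are applied to it.

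Our proofs also borrow known ideas. The scale $n^{-2/3}$ is a cube-root effect (Kim and Pollard, 1990) with pairs in place of observations, and it underlies the error bounds of Subbotin (2007) for the global estimator. Bounding a gradient after an unsuccessful search step is standard (Kolda, Lewis and Torczon, 2003). The limit shape comes from a U-process analogue of the functional laws for increments in Deheuvels and Mason (1992). We prove it by a truncated second moment argument of the type used by Berestycki (2017). The node bound is a statistical form of the cluster effect of Du and Kearfott (1994).

Section 2 gives the guarantees for local search. Section 3 describes the set of local maxima, and Section 4 treats branch-and-bound. Section 5 concludes, and the appendices contain the proofs.

## 2 Global Guarantees for Local Search

In this section we show that $2d$ function evaluations can establish that a point is close to the global solution.

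Let $v_i=v_i(\theta_0)$, $z_{ij}=z_i-z_j$ and $Q=EQ_n$. Define
$$G_-(y,v)=P(y_j<y\mid v_j=v),\qquad G_+(y,v)=P(y_j>y\mid v_j=v),$$
$$\pi(v,v')=P(y_i>y_j\mid v_i=v,v_j=v'),\qquad H(v,v')=\pi(v,v')-\pi(v',v).$$
We write $|\cdot|$ for the Euclidean norm, $e_k$ for the $k$th unit vector, and "whp" for "with probability approaching one". The constant $C_0$ below does not depend on $n$.

**Assumption 1.**

(i) The data are i.i.d. from (1.1), $\epsilon_i$ is independent of $(x_{1i},z_i)$, and $D\circ F$ is nondecreasing in its first argument.

(ii) $\Theta$ is a closed box with sides of length at most $C_0$, and $\theta_0$ is at distance at least $1/C_0$ from its boundary. Each coordinate of $z_i$ is bounded by $C_0$.

(iii) Given $z_i=z$, the index $v_i$ has an everywhere positive density $f(v|z)$. The functions $f$, $G_-$ and $G_+$ are twice continuously differentiable in $v$. They and these derivatives are bounded by $C_0$.

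(iv) The smallest eigenvalue of $V=-\nabla^2Q(\theta_0)$ is at least $1/C_0$.

These conditions are of the type used by Han and Sherman, with boundedness added. The regressors $z_i$ may be discrete and dependent. The condition on $G_\pm$ holds if $y_i=D(v_i+\epsilon_i)$ and the error density and its derivative are bounded and continuous. It therefore covers the usual binary, ordered, censored and transformation models.

**Assumption 2.** One of the following holds.

(a) *Fixed dimension.* Neither $d$, $\Theta$ nor the distribution of the data depends on $n$.

(b) *Growing dimension.* We have $d^4\log n=o(n)$. For each unit vector $e$, $E|e^\top z_{ij}|^3\le C_0$, and $e^\top z_{ij}$ has a density of at least $1/C_0$ on $[-1/C_0,1/C_0]$. On some interval of length $1/C_0$, $f(v|z)\ge1/C_0$ for all $z$ and $|H(v,v')|\ge|v-v'|/C_0$.

The conditions on $e^\top z_{ij}$ hold, for example, if $z_i$ is log-concave with covariance eigenvalues bounded away from zero and infinity.

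The population objective need not be concave, but it has no false stationary point.

**Lemma 1.** *Under Assumptions 1 and 2 there is a constant $\kappa>0$ such that*
$$(\theta_0-\theta)^\top\nabla Q(\theta)\ge\frac{\kappa|\theta-\theta_0|^2}{(1+|\theta-\theta_0|)^3}\quad\text{for all }\theta\in\Theta,\tag{2.1}$$
*and $-\nabla^2Q(\theta)\succeq\kappa I$ whenever $|\theta-\theta_0|\le\kappa$.*

Call $\theta\in\Theta$ *$r$-stationary* if none of the points $\theta\pm re_k$ that lie in $\Theta$ has a larger value of $Q_n$. An $r$-local maximum is $r'$-stationary for every $r'\le r$. Put
$$r_*=\Big(\frac{d\log n}{n^2}\Big)^{1/3},\qquad \eta(r)=r+\Big(\frac{d\log n}{n^2r}\Big)^{1/2}.$$
Then $\eta(r)\ge r_*$ for all $r$, and $\eta(r_*)=2r_*$.

**Theorem 1.** *Under Assumptions 1 and 2 there are constants $c,C>0$ such that the following holds whp. For every $r\ge(d\log n)^3/n^2$ with $\eta(r)\le cd^{-3/2}$, every $r$-stationary point $\theta$ and every global maximizer $\hat\theta$,*
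$$|\theta-\hat\theta|\le C\sqrt d\,\eta(r),\qquad Q_n(\hat\theta)-Q_n(\theta)\le Cd\,\eta(r)^2.\tag{2.2}$$

The first term of $\eta(r)$ reflects curvature and the second reflects sampling noise. The second term grows as $r$ shrinks, so a check with a very small step gives a weak guarantee.

A *coordinatewise maximum* is a point that cannot be improved by changing a single coefficient. This is where an iterative marginal search such as that of Wang (2007) ends. Such a point is $r$-stationary for every $r$, so (2.2) applies with $r=r_*$.

A cheaper method is *compass search*. Start anywhere in $\Theta$, with the smallest step $r\ge1$ of the form $2^Jr_*$. Move to any feasible point $\theta\pm re_k$ with a strictly larger value. If there is none, halve $r$, or stop if $r=r_*$.

**Corollary 1.** *Let Assumptions 1 and 2 hold and $d^5\log^2n=o(n)$. Let $\check\theta$ be any coordinatewise maximum, or the output of compass search from any starting value. Then*
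$$|\check\theta-\hat\theta|=o_p(n^{-1/2}),\qquad Q_n(\hat\theta)-Q_n(\check\theta)=o_p(1/n).$$
*Compass search always stops within $O(dn^3\log n)$ arithmetic operations. In fixed dimension it uses $O(\log n)$ evaluations of $Q_n$ whp.*

Thus $\check\theta$ inherits the normal approximations available for $\hat\theta$. The rate condition is weaker than the one under which Fan et al. (2020, Theorem 2.4) establish that approximation.

## 3 Location of Local Maxima

In this section $d$ is fixed. We show that the noise term in (2.2), including its logarithm, is attained.

Define a finite symmetric measure on $\mathbb R^d$ by
$$\nu(A)=2E\Big[1\{z_{ij}\in A\}\int\pi(v,v)f(v|z_i)f(v|z_j)\,dv\Big].$$
It describes the pairs whose ordering is about to switch at $\theta_0$. Let $\mu(db,d\xi)=db\,\nu(d\xi)$ on $\mathbb R\times\mathbb R^d$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Set
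$$\chi_s(b,\xi)=1\{b+\xi^\top s>0\}-1\{b>0\},$$
$$\mathcal K=\big\{u\in\mathbb R^d:\text{ some }h\text{ with }\|h\|\le1\text{ has }\langle h,\chi_s\rangle\le u^\top Vs\text{ for all }|s|\le1\big\}.\tag{3.1}$$
The functions $s\mapsto\langle h,\chi_s\rangle$ are the local patterns that sampling noise can produce. The set $\mathcal K$ collects the locations at which one of them offsets the slope of the objective in every direction. It is compact and convex, and it contains a neighborhood of the origin.

Let $\mathcal M_n(r)$ be the set of $r$-local maxima, and let $A^\varepsilon$ denote the $\varepsilon$-neighborhood of a set $A$.

**Theorem 2.** *Let Assumptions 1 and 2(a) hold, let $r=r_n$ be nonrandom, and fix $\varepsilon>0$.*

*(i) If $n^2r\to0$, then $\Theta\subset\mathcal M_n(r)^\varepsilon$ whp.*

*(ii) Suppose $r=n^{-a+o(1)}$ with $2/3<a<2$, and set*
$$\rho=\Big\{\frac{d(3a-2)\log n}{2n^2r}\Big\}^{1/2},\qquad\mathcal K_n=\frac{\mathcal M_n(r)-\hat\theta}{\rho}.$$
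*Then whp $\mathcal K_n\subset\mathcal K^\varepsilon$ and $d^{-1/2}\mathcal K\subset\mathcal K_n^\varepsilon$. If $d=1$, or if $z_i$ has a bounded density, then $\mathcal K_n\to\mathcal K$ in probability in the Hausdorff distance.*

*(iii) If $r\ge Cr_*$ for a large enough constant $C$, then whp every $r$-local maximum is a global maximizer.*

The threshold for inference follows.

**Corollary 2.** *Let Assumptions 1 and 2(a) hold.*

*(i) We have $\sup_{\theta\in\mathcal M_n(r_n)}\sqrt n\,|\theta-\hat\theta|\to_p0$ if and only if $nr_n/\log n\to\infty$.*

*(ii) The same supremum over $r_n$-stationary points tends to zero in probability if and only if $nr_n/\log n\to\infty$ and $\sqrt n\,r_n\to0$.*

Below the threshold the failure is complete. If $nr_n/\log n\to0$, then $\mathcal M_n(r_n)$ eventually contains $\mathcal M_n(c\log n/n)$ for every $c>0$. Hence $\sqrt n(\mathcal M_n(r_n)-\hat\theta)$ becomes dense in $\mathbb R^d$, and local solutions can come arbitrarily close to any prescribed $t$-statistic.

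**Example 1.** For $d=1$, the set $\mathcal K$ is the interval with endpoints $\pm V^{-1}(\int|\xi|\,d\nu)^{1/2}$. The Cauchy–Schwarz inequality at $s=\mp1$ gives this bound, and $h\propto-\chi_{\mp1}$ attains it.

Let $y_i$ be a strictly increasing function of $v_i+\epsilon_i$. Take $v_i\sim N(0,1)$, $\epsilon_i\sim N(0,\sigma^2)$ and $z_i\sim\text{Bernoulli}(1/2)$, all independent. With $\pi$ now denoting the usual constant, $V=1/(8\pi\sigma)$ and $\int|\xi|\,d\nu=1/(4\sqrt\pi)$. The asymptotic variance of $\sqrt n(\hat\theta-\theta_0)$ is $V^{-2}/(24\sqrt3\,\pi)$. At $r=c\log n/n$, the local maxima therefore fill an interval around $\hat\theta$ with half-width $(3\sqrt{3\pi}/c)^{1/2}\approx3.0/\sqrt c$ standard errors.

## 4 Comparison with Mixed Integer Programming

In this section we bound the work needed to certify a small MIP gap. Shin and Todorov (2020) attach a binary variable $\omega_{ij}$ to each pair. They maximize $\sum_{y_i>y_j}\omega_{ij}/\{n(n-1)\}$ subject to
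$$(\omega_{ij}-1)M_{ij}<v_i(\theta)-v_j(\theta)\le\omega_{ij}M_{ij},\tag{4.1}$$
where $M_{ij}>\max_\Theta|v_i(\theta)-v_j(\theta)|$.

For $S\subset\Theta$, let $U(S)$ be the supremum of this objective over $\theta\in S$ and $\omega_{ij}\in[0,1]$ satisfying (4.1). Here $\omega_{ij}$ is fixed at $1\{v_i(\theta)>v_j(\theta)\}$ whenever that indicator is constant on $S$. Let $N_n(\gamma)$ be the least number of sets with $U(S)\le Q_n(\hat\theta)+\gamma$ needed to cover $\Theta$.

The leaves of any branch-and-bound tree that certifies an absolute gap $\gamma$ from the linear relaxation form such a cover. This is true for every branching rule. It remains true if the solver is given $\hat\theta$ in advance and fixes all implied binary variables at no cost. Cutting planes are not covered.

**Theorem 3.** *Under Assumptions 1 and 2(a) there is $c>0$ such that, for every nonrandom $\gamma_n\ge0$ tending to zero, whp*
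$$N_n(\gamma_n)\ge c\,\max(\gamma_n,r_*^2)^{-d/2}.$$
*In particular, a gap of $1/n$ requires $cn^{d/2}$ leaves, and a zero gap requires $c(n^2/\log n)^{d/3}$ leaves.*

A MIP gap is valid without any statistical assumption, and Theorem 3 bounds the cost of that validity from below. The check in Theorem 1 costs $2d$ evaluations because it uses the model.

## 5 Conclusion

In this paper we have shown that local optimality guarantees first-order equivalence to the MRC estimator exactly when it holds over a radius much larger than $\log n/n$. The output of any routine can be checked with one round of coordinate steps of length $r_*$, and repaired by compass search if the check fails.

The results are asymptotic. They require a correctly specified model, bounded $z_i$ and a continuous normalized regressor. They therefore do not conflict with the application in Shin and Todorov (2020), which has 100 observations and normalizes on a count variable. Our necessity statements concern the whole set of local maxima, and they do not say which one a particular routine such as Nelder–Mead will select.

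## References

Abrevaya, J. (1999). Computation of the maximum rank correlation estimator. *Economics Letters* 62.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electronic Communications in Probability* 22.

Chay, K. and B. Honoré (1998). Estimation of semiparametric censored regression models. *Journal of Human Resources* 33.

Chen, X., E. Tamer and Q. Yao (2026). Online learning in semiparametric econometric models. Preprint.

Deheuvels, P. and D. Mason (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Annals of Probability* 20.

Diakonikolas, I., V. Kontonis, C. Tzamos and N. Zarifis (2020). Learning halfspaces with Massart noise under structured distributions. *COLT*.

Du, K. and R. B. Kearfott (1994). The cluster problem in multivariate global optimization. *Journal of Global Optimization* 5.

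Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 9.

Fan, Y., F. Han, W. Li and X.-H. Zhou (2020). On rank estimators in increasing dimensions. *Journal of Econometrics* 214. arXiv:1908.05255.

Giné, E., R. Latała and J. Zinn (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*.

Han, A. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* 35.

Houdré, C. and P. Reynaud-Bouret (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*.

Jin, C., L. Liu, R. Ge and M. Jordan (2018). On the local minima of the empirical risk. *NeurIPS*.

Khan, S., X. Lan, E. Tamer and Q. Yao (2024). Estimating high dimensional monotone index models by iterative convex optimization. *Journal of Econometrics*.

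Kim, J. and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18.

Kolda, T., R. Lewis and V. Torczon (2003). Optimization by direct search. *SIAM Review* 45.

Mei, S., Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46.

Sherman, R. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* 61.

Shin, Y. and Z. Todorov (2020). Exact computation of maximum rank correlation estimator. arXiv:2009.03844.

Subbotin, V. (2007). Asymptotic and bootstrap properties of rank regressions. Working paper.

Wang, H. (2007). A note on iterative marginal optimization. *Computational Statistics and Data Analysis* 51.

Zhou, B. and S. Skiena (2023). Does it pay to optimize AUC? *AAAI*. arXiv:2306.01528.

## Appendix A: Proofs for Section 2

We begin with notation and several lemmas. The positive constants $c,C$ may change from line to line but do not depend on $n$. Let $w_i=(y_i,v_i,z_i)$, $t=\theta-\theta_0$ and $\ell=d\log n$. For large $n$, Assumption 2 gives $\ell^2\le n$. Put
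$$\xi_{ij}=\operatorname{sgn}(y_i-y_j)z_{ij},\qquad m_{ij}(\theta)=\operatorname{sgn}(y_i-y_j)\{v_i(\theta)-v_j(\theta)\},$$
and let $q_\theta(w_i,w_j)=1\{m_{ij}(\theta)>0\}$. All three are symmetric in $(i,j)$.

For a symmetric kernel $g$, let $\bar g(w,w')=g(w,w')-Eg(w,w_j)-Eg(w_i,w')+Eg$. With $\tau_\theta(w)=Eq_\theta(w,w_j)$, the Hoeffding decomposition is $Q_n=T_n+R_n$, where
$$T_n(\theta)=\frac1n\sum_i\tau_\theta(w_i)-Q(\theta),\qquad R_n(\theta)=\frac1{n(n-1)}\sum_{i<j}\bar q_\theta(w_i,w_j).$$
Here $E\tau_\theta=2Q(\theta)$. Conditioning on $z_j$ and differentiating gives
$$\nabla\tau_\theta(w_i)=E\big[z_{ij}\,(G_--G_+)(y_i,v_i+z_{ij}^\top t)\,f(v_i+z_{ij}^\top t\,|\,z_j)\ \big|\ w_i\big].\tag{A.1}$$
Thus all partial derivatives of $\tau_\theta$, $Q$ and $T_n$ up to order three are bounded by $C$.

We use the following inequality (Giné, Latała and Zinn, 2000; Houdré and Reynaud-Bouret, 2003). Let $g=\bar g$ be bounded and symmetric, let $\mathcal P$ be a nonrandom set of pairs $i<j\le n$, and let $x\ge1$. With probability at least $1-Ce^{-x}$,
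$$\Big|\sum_{\mathcal P}g(w_i,w_j)\Big|\le C\Big(\|g\|_2\sqrt{|\mathcal P|x}+n\|g\|_{\rm op}x+\sqrt n\sup_w\|g(w,\cdot)\|_2x^{3/2}+\|g\|_\infty x^2\Big).\tag{A.2}$$
Here $\|g\|_{\rm op}$ is the norm of the integral operator with kernel $g$ on $L^2(P)$.

Say that a symmetric kernel $g$ has *width* $\delta\le1$ if $|g|\le C$ and, for some fixed $\theta$, it vanishes unless $|v_i(\theta)-v_j(\theta)|\le C\delta$. Since $f$ is bounded, $\sup_wE|g(w,w_j)|\le C\delta$. Using the Schur test for the operator norm, we obtain
$$|\bar g-g|\le C\delta,\qquad\|\bar g\|_{\rm op}\le C\delta,\qquad\|\bar g\|_2\le\sup_w\|\bar g(w,\cdot)\|_2\le C\sqrt\delta.\tag{A.3}$$
The kernel $q_\theta-q_{\theta'}$ has width $|\theta-\theta'|_1$.

**Proof of Lemma 1.** Let $Y_v=D\circ F(v,\epsilon)$, and let $Y'_v$ be defined from an independent copy $\epsilon'$. For $v>v'$,
$$H(v,v')=E[\operatorname{sgn}(Y_v-Y'_{v'})-\operatorname{sgn}(Y_{v'}-Y'_{v'})],\tag{A.4}$$
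and the integrand is nonnegative. Since $H$ is antisymmetric, (A.1) yields
$$-t^\top\nabla Q(\theta)=\frac12E\Big[|z_{ij}^\top t|\int|H(v,v+z_{ij}^\top t)|\,f(v|z_i)f(v+z_{ij}^\top t\,|\,z_j)\,dv\Big].\tag{A.5}$$
It also yields $\nabla Q(\theta_0)=0$. By Assumption 1(iii), $\pi$ and $H$ are Lipschitz in each argument.

*Case (a).* As $V$ is nonsingular, $P(z_{ij}^\top t\ne0)>0$ for $t\neq0$, and $H\not\equiv0$. The latter fact and monotonicity imply that for each $\delta>0$ some $v$ has $P(Y_v<Y_{v+\delta})>0$.

Choose a rational $b$ for which $\{Y_v\le b<Y_{v+\delta}\}$ has positive probability. With positive probability, $\epsilon$ and $\epsilon'$ both satisfy this event and $Y_v\le Y'_v$. The integrand in (A.4) for $H(v+\delta,v)$ is then at least one, so $H(v+\delta,v)>0$.

Because $H$ is continuous and $f>0$, (A.5) is positive for all $t\ne0$. Compactness and a Taylor expansion at $\theta_0$ give both claims.

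*Case (b).* For $|z_{ij}^\top t|\le1/(2C_0)$, the integral in (A.5) is at least $c|z_{ij}^\top t|$. The density condition then gives
$$-t^\top\nabla Q(\theta)\ge cE\big[(z_{ij}^\top t)^21\{|z_{ij}^\top t|\le1/(2C_0)\}\big]\ge c|t|^2\min(1,|t|^{-3}).$$
For a unit vector $e$, (A.1) gives $|e^\top\{\nabla^2Q(\theta)+V\}e|\le CE[(e^\top z_{ij})^2|z_{ij}^\top t|]\le C|t|$. This proves the second claim. ∎

From now on we take $\kappa<\min(1,1/C_0)$. Let $B_0\subset\Theta$ be the closed ball of radius $\kappa$ around $\theta_0$. Let $\mathcal G$ be a product grid in $\Theta$ with mesh at most $n^{-5}$ and at most $n^{6d}$ points.

**Lemma A.1.** *Let $\varepsilon_n=d\sqrt{\log n/n}$. Whp,*
$$\sup_\Theta|\nabla T_n-\nabla Q|\le C\varepsilon_n,\qquad\sup_\Theta\|\nabla^2T_n-\nabla^2Q\|_{\rm op}\le C\sqrt d\,\varepsilon_n.$$
*Moreover, $-\nabla^2T_n\succeq\kappa I/2$ on $B_0$, and the maximizer $\tilde\theta$ of $T_n$ over $B_0$ satisfies $|\tilde\theta-\theta_0|\le C\varepsilon_n$ and $\nabla T_n(\tilde\theta)=0$.*

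**Proof.** By Hoeffding's inequality and a union bound, whp every first and second partial derivative of $T_n-Q$ is at most $C\sqrt{\ell/n}$ in absolute value on $\mathcal G$. The derivative bounds extend this to $\Theta$. This proves the display and, with Lemma 1, the concavity claim.

At the maximizer, $(\theta_0-\tilde\theta)^\top\nabla T_n(\tilde\theta)\le0$. So (2.1) gives $|\tilde\theta-\theta_0|\le C\varepsilon_n$, and $\tilde\theta$ is interior to $B_0$. ∎

**Lemma A.2.** *Fix $\mathcal P$ and $\delta\in[n^{-2},1]$. With probability $1-O(1/n)$, all $\theta,\theta'\in\Theta$ that differ in one coordinate only, and by at most $\delta$, satisfy*
$$\Big|\sum_{\mathcal P}(\bar q_\theta-\bar q_{\theta'})\Big|\le C\big(\sqrt{|\mathcal P|\delta\ell}+n\delta\ell+\sqrt{n\delta}\,\ell^{3/2}+\ell^2\big).\tag{A.6}$$
*Whp, for all $\delta\ge\ell^3/n^2$ and all such pairs $\theta,\theta'$,*
$$|R_n(\theta)-R_n(\theta')|\le C\delta\,\eta(\delta),\tag{A.7}$$
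*and for arbitrary $\theta,\theta'\in\Theta$,*
$$|R_n(\theta)-R_n(\theta')|\le Cr_*(|\theta-\theta'|_1+dr_*).\tag{A.8}$$

**Proof.** For grid points that differ in one coordinate by at most $2\delta$, (A.6) follows from (A.2) and (A.3) with $x=C\ell$ and a union bound.

Now round $\theta$ coordinatewise to $\theta^\circ\in\mathcal G$. The pairs on which $q_\theta\ne q_{\theta^\circ}$ are edges of the graph
$$\{(i,j):|v_i(\theta^\circ)-v_j(\theta^\circ)|\le Cn^{-4}\}.$$
Removing leaves one at a time shows that a given forest with $k$ edges lies in this graph with probability at most $(Cn^{-4})^k$. There are at most $n^{2k}$ such forests.

Take $k=7d$ and sum over $\mathcal G$. With probability $1-O(1/n)$, none of these graphs contains a forest with $7d$ edges, so each has at most $(7d)^2$ edges. Since $\tau_\theta$ is Lipschitz, rounding changes $\sum_{\mathcal P}\bar q_\theta$ by at most $Cd^2$. This proves (A.6).

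For $\ell^3/n^2\le\delta\le r_*$, the right side of (A.6) is at most $Cn\sqrt{\delta\ell}$, because $\ell^2\le n$ and $r_*\le1/\ell$. A union bound over dyadic $\delta$ proves (A.7) in this range. In particular, a coordinate step of length at most $r_*$ changes $R_n$ by at most $Cr_*^2$. Joining such steps gives (A.8), as well as (A.7) for $\delta>r_*$. ∎

**Proof of Theorem 1.** Work on the events of Lemmas A.1 and A.2, and let $\theta$ be $r$-stationary. If $\theta\pm re_k\in\Theta$, a Taylor expansion and (A.7) give $\pm\partial_kT_n(\theta)\le C\eta(r)$.

Let $\theta^\circ\in\Theta$ be at distance at least $r$ from the boundary. Every coordinate step from $\theta$ toward $\theta^\circ$ is feasible, so
$$(\theta^\circ-\theta)^\top\nabla T_n(\theta)\le C\eta(r)|\theta^\circ-\theta|_1\le C\sqrt d\,\eta(r)|\theta^\circ-\theta|.\tag{A.9}$$
If the constant $c$ in the theorem is small, both $\theta_0$ and $\tilde\theta$ are admissible choices of $\theta^\circ$.

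Taking $\theta^\circ=\theta_0$ and using (2.1), we get
$$\frac{\kappa|t|}{(1+|t|)^3}\le C\sqrt d\,\eta(r)+C\varepsilon_n\le\frac{Cc+o(1)}d.$$
On $\Theta\setminus B_0$ we have $\kappa\le|t|\le C_0\sqrt d$, so the left side is at least a fixed multiple of $1/d$. For small $c$ this forces $\theta\in B_0$.

Next take $\theta^\circ=\tilde\theta$. By strong concavity, the left side of (A.9) is at least $\kappa|\theta-\tilde\theta|^2/2$ and at least $T_n(\tilde\theta)-T_n(\theta)$. Hence
$$|\theta-\tilde\theta|\le C\sqrt d\,\eta(r),\qquad T_n(\tilde\theta)-T_n(\theta)\le Cd\,\eta(r)^2.\tag{A.10}$$

The value $r=r_*$ meets the conditions of the theorem, and $\hat\theta$ is $r_*$-stationary. So $\hat\theta\in B_0$ and $|\hat\theta-\tilde\theta|\le C\sqrt d\,r_*$, which gives the first bound in (2.2). The second follows from $T_n(\hat\theta)\le T_n(\tilde\theta)$, (A.10) and (A.8). ∎

We record one consequence for fixed $d$. Whp, for all $\theta\in\Theta$,
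$$c|\theta-\tilde\theta|^2-Cr_*^2\le Q_n(\hat\theta)-Q_n(\theta)\le C|\theta-\tilde\theta|^2+Cr_*^2.\tag{A.11}$$
Indeed, $T_n(\tilde\theta)-T_n(\theta)$ lies between two positive multiples of $|\theta-\tilde\theta|^2$. On $B_0$ this follows from the Hessian bounds. Outside $B_0$ it follows by integrating (2.1) along the segment from $\theta_0$ and using Lemma A.1. Adding (A.8) gives (A.11) with $Q_n(\tilde\theta)$ in place of $Q_n(\hat\theta)$. That version also shows that $0\le Q_n(\hat\theta)-Q_n(\tilde\theta)\le Cr_*^2$.

**Proof of Corollary 1.** The point $\check\theta$ is $r_*$-stationary, and $ndr_*^2=(d^5\log^2n/n)^{1/3}\to0$. So (2.2) gives the two rates.

Each move raises the integer $n(n-1)Q_n$, so there are at most $n^2/2$ moves. There are $O(\log n)$ halvings. Each move or halving needs at most $2d$ evaluations, and an evaluation costs $O(n\log n)$ operations (Abrevaya, 1999).

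Now fix $d$ and consider a stage whose step $r$ is below a small constant. It starts from a $2r$-stationary point, and $\eta(2r)\le3r$. By (2.2) and (A.11), all its iterates lie within $Cr$ of $\tilde\theta$. They are distinct points of a translate of $r\mathbb Z^d$, so there are $O(1)$ of them. The same count holds in the remaining stages because $\Theta$ is bounded. ∎

## Appendix B: Proofs for Sections 3 and 4

In this appendix $d$ is fixed. A *test function* is a bounded measurable $\psi(b,\xi)$ that vanishes unless $\xi\ne0$ and $|b|\le2|\xi|$. The functions $\chi_s$ with $|s|\le2$ are examples.

For $0<\delta\le1$, the kernel $\psi(m_{ij}(\theta)/\delta,\xi_{ij})$ has width $\delta$, and
$$E\psi(m_{ij}(\theta)/\delta,\xi_{ij})=\delta\Big\{\int\psi\,d\mu+O\big(\|\psi\|_\infty(|t|+\delta)\big)\Big\}.\tag{B.1}$$
To see this, write the left side as
$$2E\iint\psi\big((v-v'+z_{ij}^\top t)/\delta,\ z_{ij}\big)\,\pi(v,v')f(v|z_i)f(v'|z_j)\,dv'\,dv.$$
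Then substitute $v'=v+z_{ij}^\top t-\delta b$ and use the Lipschitz continuity of $\pi(v,v')f(v'|z_j)$ in $v'$.

The continuous function $\pi(v,v)$ is not identically zero. Otherwise $y_i$ would be a function of $v_i$, and the continuous functions $G_\pm(y,\cdot)$ would take only the values 0 and 1. They would then be constant, forcing $H\equiv0$. It follows that $\nu$ has the same null sets as the law of $z_{ij}$, and so
$$\int|\xi^\top s|\,d\nu\ge c|s|.\tag{B.2}$$

The stated properties of $\mathcal K$ now follow. It is convex by definition, closed by weak compactness of the unit ball, and bounded because $\|\chi_s\|\le C$ for $|s|\le1$. For $h=(\lambda^\top\xi)1\{|b|\le|\xi|\}$ and $|s|\le1$, we have $\langle h,\chi_s\rangle=\lambda^\top(\int\xi\xi^\top d\nu)s$. By (B.2), $\mathcal K$ therefore contains a neighborhood of zero.

For the next three lemmas, let $r$ and $\rho$ be as in Theorem 2(ii), and put
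$$L=n^2\rho^2r=d(3a/2-1)\log n.$$
Then $(\rho/r)^d=e^{L+o(L)}$ and $r+r_*=o(\rho)$. Let $\mathcal N$ be the ball of radius $n^{-c_0}$ around $\theta_0$, where $0<c_0<\min(1/2,1-a/2)$. All estimates are uniform over parameters in $\mathcal N$. We call a quantity *negligible* if it is $O(n^{-A})$ for every $A$.

We set aside the last $n_2=\lceil n(\log n)^{-1/d}\rceil$ observations, which will be used to handle the randomness of the center $\hat\theta$. With $n_1=n-n_2$ and $g_{\theta,\psi}=\psi(m_{ij}(\theta)/r,\xi_{ij})$, define
$$X_\theta(\psi)=\frac1{n(n-1)\rho r}\sum_{i<j\le n_1}\bar g_{\theta,\psi}(w_i,w_j).$$
The denominator is $(1+o(1))n\sqrt{Lr}$. Kernels of width $r$ satisfy $E\bar g\bar g'=Egg'+O(r^2)$. Thus (B.1) gives
$$2L\operatorname{Cov}(X_\theta(\psi),X_\theta(\phi))=\langle\psi,\phi\rangle+o(1).\tag{B.3}$$

**Lemma B.1.** *Fix test functions $\psi_1,\dots,\psi_J$. For $\theta_1,\dots,\theta_J\in\mathcal N$, let $X=(X_{\theta_l}(\psi_l))_{l\le J}$ and $\Sigma=\operatorname{Var}(X)$. There is a random vector $X^\circ$ such that $P(X^\circ\ne X)$ is negligible and, uniformly over bounded sets of $\lambda\in\mathbb R^J$,*
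$$E\exp(L\lambda^\top X^\circ)=\exp\{L^2\lambda^\top\Sigma\lambda/2+O(n^{-c})\}.$$

**Proof.** Let $g$ be the vector of kernels, $\Gamma=E\bar g\bar g^\top$, and $S_j(w)=\sum_{i\le j}\bar g(w_i,w)$. The numerator of $X$ is the martingale $\sum_{j\le n_1}S_{j-1}(w_j)$. We claim that, outside an event of negligible probability, all $j\le n_1$ satisfy
$$\sup_w|S_j(w)|\le n^{1-c}\sqrt r,\qquad\Big\|\int S_jS_j^\top dP-j\Gamma\Big\|_{\rm op}\le n^{1-c}r.\tag{B.4}$$

For the first bound, apply Bernstein's inequality to intervals centered at sample points. It shows that no interval of length $Cr$ contains more than $C(nr+\log^2n)$ of the values $v_i(\theta_l)$. By (A.3), $|S_j(w)|\le C(nr+\log^2n)$. This suffices because $0<a<2$.

For the second bound, each matrix entry of the integral equals $\sum_{i,i'\le j}k(w_i,w_{i'})$. Here $k$ is the symmetrized composition of two components of $\bar g$. It satisfies $k=\bar k$, and (A.3) gives $|k|\le Cr$ and $\|k\|_{\rm op}\le\|k\|_2\le Cr^{3/2}$. By Hoeffding's inequality, the sum over $i=i'$ differs from its mean, an entry of $j\Gamma$, by at most $Cr\sqrt n\log n$. By (A.2) with $x=\log^2n$, the remaining sum is at most $C(nr^{3/2}+r\sqrt n)\log^4n$ in absolute value. This proves (B.4).

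Define $X^\circ$ by stopping the martingale at the first $j$ for which (B.4) fails. Every retained increment uses an $S_{j-1}$ that satisfies (B.4). The increments of $L\lambda^\top X^\circ$ are therefore $O(\sqrt L\,n^{-c})$.

Let $\Psi$ be the sum of the conditional log moment generating functions of these increments, so that $E\exp(L\lambda^\top X^\circ-\Psi)=1$. A centered variable $W$ with $|W|\le b\le1$ has $\log Ee^W=(1+O(b))\operatorname{Var}(W)/2$. Put $\Psi_0=L^2\lambda^\top\Sigma\lambda/2$, which is $O(\log n)$. After decreasing $c$, (B.4) gives
$$0\le\Psi\le\Psi_0+O(n^{-c})\ \text{ always},\qquad\Psi=\Psi_0+O(n^{-c})\ \text{ if there is no stopping}.$$
The upper bound in the lemma follows. For the lower bound,
$$Ee^{L\lambda^\top X^\circ}\ge e^{\Psi_0-O(n^{-c})}\big(1-E[e^{L\lambda^\top X^\circ}1\{\text{stopping}\}]\big).$$
The last expectation is negligible, by the Cauchy–Schwarz inequality and the upper bound at $2\lambda$. ∎

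Let $\alpha=1$ if $z_i$ has a bounded density, and $\alpha=d^{-1/2}$ otherwise.

**Lemma B.2.** *(i) If $\psi$ is a test function and $\beta>\|\psi\|$, then for some $c>0$ and large $n$, $P(X_\theta(\psi)\le-\beta)\le e^{-(1+c)L}$.*

*(ii) Fix $\varepsilon,\zeta>0$ and test functions $h,\psi_1,\dots,\psi_J$ with $\|h\|<\alpha$. Any nonrandom ball of radius $\varepsilon\rho$ in $\mathcal N$ contains, with probability $1-O(1/\log n)$, a point $\theta$ such that*
$$|X_\theta(\psi_l)-\langle h,\psi_l\rangle|\le\zeta\quad\text{for all }l\le J.\tag{B.5}$$

**Proof.** (i) Apply Markov's inequality and Lemma B.1 with $\lambda=-2/\beta$. By (B.3), the probability is at most $\exp\{-2L+L\|\psi\|^2/\beta^2+o(L)\}$ plus a negligible term.

(ii) We may include $h$ among the $\psi_l$ and assume $\|h\|^2+2\zeta<\alpha^2$. Let $A_\theta$ be the event (B.5), and set
$$Z_\theta=\exp\{2LX_\theta(h)-2L^2\operatorname{Var}X_\theta(h)\}\,1\{A_\theta\}.$$
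By (B.3),
$$Z_\theta\le\exp\{L(\|h\|^2+2\zeta+o(1))\}.\tag{B.6}$$
This bound is polynomial in $n$. Replacing $X$ by $X^\circ$ therefore has a negligible effect on the moments below.

*First moment.* Tilt the probability measure in proportion to $\exp\{2LX^\circ_\theta(h)\}$. By Lemma B.1 and (B.3), under the tilted measure and for fixed $\lambda$,
$$\log E\exp\big[\lambda L\{X^\circ_\theta(\psi_l)-\langle h,\psi_l\rangle\}\big]\le C\lambda^2L+o(L).$$
Markov's inequality with small $\lambda$ of either sign shows that (B.5) holds with tilted probability $1-O(n^{-c})$. Hence $EZ_\theta=1+O(n^{-c})$.

*Second moment.* Lemma B.1 gives
$$EZ_\theta Z_{\theta'}\le\exp\{4L^2\operatorname{Cov}(X_\theta(h),X_{\theta'}(h))+O(n^{-c})\}$$
up to a negligible term. The two kernels are both nonzero only if $z_{ij}\ne0$ and $|z_{ij}^\top(\theta-\theta')|\le4r|z_{ij}|$. Given $(z_i,z_j)$, either kernel is nonzero with probability at most $Cr$. Therefore
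$$L^2\,|\operatorname{Cov}(X_\theta(h),X_{\theta'}(h))|\le CL\big\{r+P\big(z_{ij}\ne0,\ |z_{ij}^\top(\theta-\theta')|\le4r|z_{ij}|\big)\big\}.$$

*Choice of locations.* Consider unit vectors $e$ such that
$$P(z_{ij}\ne0,\ |e^\top z_{ij}|\le\delta|z_{ij}|)\le C\sqrt\delta\quad\text{for all }\delta>0.\tag{B.7}$$
If $z_i$ has a bounded density, (B.7) holds uniformly in $e$. In that case let $\Lambda$ be the points of $r\mathbb Z^d$ in the ball.

Otherwise, note that $E[(|z_{ij}|/|e^\top z_{ij}|)^{1/2}1\{z_{ij}\ne0\}]$ has a finite average over the sphere. By Markov's inequality, some $e$ satisfies (B.7). Let $\Lambda$ consist of points spaced $r$ apart on the diameter of the ball in direction $e$.

In both cases $|\Lambda|=e^{\alpha^2L+o(L)}$. For $\theta,\theta'\in\Lambda$ with $|\theta-\theta'|\ge rL^4$, the preceding bounds give $EZ_\theta Z_{\theta'}\le1+C/L$. Each $\theta$ has at most $CL^{4d}$ closer points, and for these we use (B.6). Thus
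$$\operatorname{Var}\Big(\frac1{|\Lambda|}\sum_{\theta\in\Lambda}Z_\theta\Big)\le\frac CL+CL^{4d}e^{L(\|h\|^2+2\zeta-\alpha^2+o(1))}=O(1/L).$$
By Chebyshev's inequality, some $Z_\theta$ is positive with probability $1-O(1/L)$. ∎

Lemma B.2 concerns nonrandom locations. To pass to the random center, let
$$\bar\theta=\theta_0+\frac1n\sum_iV^{-1}\nabla\tau_{\theta_0}(w_i).$$
Expanding $\nabla T_n(\tilde\theta)=0$ around $\theta_0$ and using Lemma A.1 gives $|\tilde\theta-\bar\theta|\le C\log n/n$ whp. Thus $\hat\theta$, $\tilde\theta$ and $\bar\theta$ are whp within $o(\rho)$ of one another.

**Lemma B.3.** *Fix $\varepsilon>0$ and partition $\mathbb R^d$ into cubes of side $\varepsilon\rho$. To each cube $B$ attach an event $A_B$ determined by $w_1,\dots,w_{n_1}$. Suppose that $P(A_B)=O(1/\log n)$ uniformly over cubes within $n^{-1/2}\log n$ of $\theta_0$. Then whp $A_B$ does not occur for the cube containing $\bar\theta$.*

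**Proof.** The summands in $\bar\theta$ are i.i.d., centered and bounded. Let $\mathcal E$ be the linear span of their support, and let $d'$ be its dimension. Their covariance is nonsingular on $\mathcal E$. By Esseen (1968), a sum of $m$ such vectors lies in any given unit ball with probability at most $Cm^{-d'/2}$. Since $n\rho\to\infty$, a covering argument gives
$$P(\bar\theta\in B\mid w_1,\dots,w_{n_1})\le C\min(1,n\rho/\sqrt{n_2})^{d'}.$$
Fix $M$. At most $C_M\{1+(\rho\sqrt n)^{-1}\}^{d'}$ cubes meet $\{\theta_0+t:t\in\mathcal E,\ |t|\le M/\sqrt n\}$. The probability in question is therefore at most
$$P(|\bar\theta-\theta_0|>M/\sqrt n)+\frac{C_M(n/n_2)^{d'/2}}{\log n}\le\frac C{M^2}+\frac{C_M}{\sqrt{\log n}}.$$
Let $n\to\infty$ and then $M\to\infty$. ∎

**Proof of Theorem 2.** (i) For a fixed $\theta$, the expected number of pairs with $|v_i(\theta)-v_j(\theta)|\le Cr$ is $O(n^2r)$. So whp $Q_n$ is constant within distance $r$ of $\theta$. Apply this to a finite net of $\Theta$.

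(iii) An $r$-local maximum is $r_*$-stationary. By Theorem 1 it is within distance $r$ of $\hat\theta$, so its value is at least $Q_n(\hat\theta)$.

(ii) *Local expansion.* Whp, uniformly over $|s|\le2$ and over $\theta=\bar\theta+\rho u$ with $u$ in a fixed bounded set,
$$\frac{Q_n(\theta+rs)-Q_n(\theta)}{\rho r}=X_\theta(\chi_s)-u^\top Vs+o(1).\tag{B.8}$$
For the part $T_n$, this follows from $\nabla T_n(\tilde\theta)=0$, from $\nabla^2T_n=-V+o(1)$ on $\mathcal N$, and from $r=o(\rho)$. For the part $R_n$, note that $q_{\theta+rs}-q_\theta=g_{\theta,\chi_s}$. The omitted pairs, those with $j>n_1$, number at most $nn_2=o(n^2)$. By (A.6), applied along $d$ coordinate steps, they contribute $o(n\sqrt{Lr})$ to the sum.

Inequality (A.6) also gives an equicontinuity property. For each fixed small $\delta>0$, whp,
$$|X_\theta(\chi_s)-X_{\theta'}(\chi_{s'})|\le C\sqrt\delta\quad\text{whenever }|\theta-\theta'|\le\delta r,\ |s-s'|\le\delta,\tag{B.9}$$
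where $C$ does not depend on $\delta$.

*Outer bound.* By Theorem 1, $\mathcal K_n$ lies whp in a fixed bounded set. By compactness, it suffices to show that each $u\notin\mathcal K$ has a neighborhood that whp misses $\mathcal K_n$.

The unit ball of $L^2(\mu)$ is weakly compact. Hence finitely many of the constraints in (3.1), say those at $s_1,\dots,s_J$, are already infeasible. Separate the compact convex set $\{(\langle h,\chi_{s_l}\rangle-u^\top Vs_l)_l:\|h\|\le1\}$ from the nonpositive orthant. This produces weights $\lambda_l\ge0$ and a number $\beta$ such that $\psi=\sum_l\lambda_l\chi_{s_l}$ satisfies
$$\|\psi\|<\beta<-\sum_l\lambda_lu^\top Vs_l.$$

Suppose that $\theta$ is an $r$-local maximum and that $(\theta-\bar\theta)/\rho$ is close enough to $u$. The left side of (B.8) is nonpositive at every $s_l$. By (B.8) and (B.9), for small fixed $\delta$, the nearest point $\theta'\in\delta r\mathbb Z^d$ has $X_{\theta'}(\psi)\le-\beta$.

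For a cube $B$ of side $\rho$, let $A_B$ be the event that this inequality holds at some point of $\delta r\mathbb Z^d$ within $(|u|+1)\rho$ of $B$. There are $e^{L+o(L)}$ such points, so Lemma B.2(i) gives $P(A_B)=O(n^{-c})$. Lemma B.3 now rules out such a $\theta$ whp.

*Inner bound.* By compactness, it suffices to fix $u\in\alpha'\mathcal K$ with $\alpha'<\alpha$ and to show that whp $\mathcal K_n$ meets any given neighborhood of $u$.

There is $h_0$ with $\|h_0\|\le\alpha'$ and $\langle h_0,\chi_s\rangle\le u^\top Vs$ for $|s|\le1$. For small $\delta>0$, put
$$h_1(b,\xi)=\big\{h_0(b/(1+\delta),\xi)+\delta\operatorname{sgn}(b)\big\}\,1\{\xi\ne0,\ |b|\le2|\xi|\}.$$
Then $\|h_1\|<\alpha$. Since $\operatorname{sgn}(b)\chi_s=-|\chi_s|$ almost everywhere, (B.2) gives, for $|s|\le1+\delta$,
$$\langle h_1,\chi_s\rangle=(1+\delta)\langle h_0,\chi_{s/(1+\delta)}\rangle-\delta\int|\xi^\top s|\,d\nu\le u^\top Vs-c\delta|s|.$$
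Truncating $h_1$ at a high level yields a test function $h$ with $\|h\|<\alpha$, and a constant $\zeta>0$, such that
$$\langle h,\chi_s\rangle-u^\top Vs\le-4\zeta\quad\text{for }\delta\le|s|\le1+\delta.$$

Choose a fine finite net $\{s_l\}$ of this annulus and a small $\varepsilon'>0$. For each cube $B$ of side $\varepsilon'\rho$, consider the ball of radius $\varepsilon'\rho$ centered at the center of $B$ plus $\rho u$. Let $A_B$ be the event that this ball contains no point satisfying (B.5) with $\psi_l=\chi_{s_l}$.

By Lemmas B.2(ii) and B.3, whp some $\theta$ within $C\varepsilon'\rho$ of $\bar\theta+\rho u$ satisfies (B.5). If the net is fine enough and $\varepsilon'$ is small enough, (B.8) and (B.9) give
$$Q_n(\theta+rs)<Q_n(\theta)\quad\text{for all }\delta\le|s|\le1+\delta.$$
The function $Q_n$ takes finitely many values, so it has a maximizer on the closed ball of radius $(1+\delta)r$ around $\theta$. That maximizer lies within $\delta r$ of $\theta$, and it is therefore an $r$-local maximum. This proves that $\alpha\mathcal K\subset\mathcal K_n^\varepsilon$ whp, and (ii) follows. ∎

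**Proof of Corollary 2.** For sufficiency, apply Theorem 1 with $r=\min(r_n,r_*)$ in (i) and with $r=r_n$ in (ii). In both cases $\eta(r)=o(n^{-1/2})$.

For necessity, suppose first that $r_n\le A\log n/n$ along a subsequence. Then $\mathcal M_n(r_n)\supset\mathcal M_n(A\log n/n)$. By Theorem 2(ii) with $a=1$, the latter set whp contains a point at distance at least $cn^{-1/2}$ from $\hat\theta$. This point is also $r_n$-stationary.

Suppose next that $r_n\ge c_1n^{-1/2}$ along a subsequence. Since $r_*^2=o(1/n)$, (A.11) shows that $\tilde\theta+\varepsilon n^{-1/2}e_1$ is whp $r_n$-stationary for a small fixed $\varepsilon>0$. Its distance from $\hat\theta$ is $(\varepsilon+o_p(1))n^{-1/2}$. ∎

**Proof of Theorem 3.** Since $N_n(\gamma)$ is nonincreasing, we may assume $\gamma=\gamma_n\ge r_*^2$. Fix a large constant $A$. Consider the points of $A\gamma\mathbb Z^d$ within $\sqrt\gamma+C\varepsilon_n$ of $\theta_0$. Their number is polynomial in $n$.

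For two distinct such points $\theta,\theta'$, put $\delta=|\theta'-\theta|$ and $s=(\theta'-\theta)/\delta$. Let $W$ count the pairs $i<j$ with $m_{ij}(\theta)\le0<m_{ij}(\theta')$. Applying (B.1) to $\max(\chi_s,0)$, and using (B.2) and the symmetry of $\nu$, gives $EW\ge cn^2\delta$.

Outside an event of negligible probability, the linear Hoeffding component of $W$ is $O(n^{3/2}\delta\log n)$. The degenerate component is $o(n^2\delta)$, by (A.2) and (A.3) with $x=\log^2n$, because $\delta\ge n^{-4/3}$. So whp $W\ge cn^2A\gamma$ for all such $\theta,\theta'$, where $c$ does not depend on $A$.

Now suppose that a set $S$ contains two lattice points $\theta,\theta'$ within $\sqrt\gamma$ of $\tilde\theta$. The pairs counted by $W$ are not fixed on $S$. For each of them,
$$|m_{ij}(\theta)|\le|z_{ij}|\,|\theta'-\theta|<M_{ij}/2,$$
because $M_{ij}>|z_{ij}|/C_0$ and $\gamma\to0$. At $\theta$ we may therefore raise the corresponding variables in the objective from $0$ to $1/2$ without violating (4.1). Together with (A.11), this gives
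$$U(S)\ge Q_n(\theta)+cA\gamma/2\ge Q_n(\hat\theta)+(cA/2-C)\gamma.$$
For large $A$, the right side exceeds $Q_n(\hat\theta)+\gamma$. Each set of an admissible cover thus contains at most one lattice point within $\sqrt\gamma$ of $\tilde\theta$. There are at least $c\gamma^{-d/2}$ such points. ∎
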